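\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bD}{\boldsymbol{\mathcal{D}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]

\title{A Short Proof of ROC Convergence\\ for Paired Comparison Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A paired comparison model assigns a winning probability to each side of a contest, and receiver operating characteristic (ROC) curves show how well these probabilities separate the outcomes. Huo and Glickman constructed two such curves and proved that each approaches its true and limiting versions as the number of comparisons grows. We give a short, self-contained proof of their theorem. When Pearson's chi-square statistic is not large, all the scores and counts behind the curves are close to their population values, and the four convergence statements follow together. The proof applies to every linear paired comparison model, allows tied strengths and arbitrarily unbalanced schedules, and gives an explicit sample size.
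\end{abstract}

\section{Introduction}
\label{sec:intro}
Paired comparison data record which of two objects prevailed in each of a series of contests. The standard tools for such data are the Bradley-Terry model \citep{bradley} and the Thurstone-Mosteller model \citep{thurstone,mosteller}, and \citet{cattelan} surveyed their many variants. Because a contest has no natural ``success'' label, an ROC curve for these models depends on a labeling rule. \citet{huo} introduced two rules, which lead to the Winner-Loser (WL) and Strong-Weak (SW) ROC curves. Their main result, Theorem~3.1 of \cite{huo}, says that each estimated curve approaches both the curve computed from the true strengths and a deterministic limiting curve.

The only earlier proof that we know is in Appendix~A of \cite{huo}. It quotes the consistency of the maximum likelihood estimate (MLE), shows that the fitted probabilities eventually fall in the correct order, evaluates four distances in terms of the ordered knots of the curves, and combines them in two further steps. In this paper, we replace these six steps by one observation: a ratio of sums of nonnegative terms changes little when each term changes by a small relative amount. Nothing is sorted, and no distance is evaluated. We also prove the consistency that is needed, using only $\log t\leq t-1$ and Markov's inequality.

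The ingredients are classical. Proving consistency in a discrete model by comparing divergences from the observed proportions goes back at least to \citet{rao}; see also \citet{birch}. The inequalities that we rederive between the Hellinger, Kullback-Leibler, and chi-square divergences were reviewed by \citet{gibbs}. Setting aside the thresholds near a jump is the usual way to compare distribution functions, and it also underlies the comparison of estimated and true curves in \cite{huo}. Estimation of the strengths themselves under general schedules, which we do not need, was studied by \citet{bong} for the Bradley-Terry model and by \citet{singh} for continuous outcomes.

Section~\ref{sec:models} fixes the model and the notation. Section~\ref{sec:ROC} defines the curves and states the theorem. Section~\ref{sec:comparison} compares our assumptions with those of \cite{huo}, including a condition on the metric that is implicit there and cannot be omitted. Section~\ref{sec:conclusions} contains closing remarks, and the proofs are in the appendices.

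\section{Linear paired comparison models}
\label{sec:models}
Suppose that $m\geq2$ teams have strengths $\boldsymbol{\mu}=(\mu_1,\dots,\mu_m)\in\R^m$, and write $R=\binom{m}{2}$. In a linear paired comparison model, games are independent and team $i$ beats team $j$ with probability
\begin{equation*}
    p_{ij}=F(\mu_i-\mu_j),
\end{equation*}
where $F$ is a continuous distribution function with $F(t)+F(-t)=1$. The logistic and normal distribution functions give the two models named above.

A \textit{schedule} $\bn$ specifies the number of games $n_{ij}=n_{ji}$ between each two teams. Its total is $N=\sum_{i<j}n_{ij}>0$, and its \textit{design} is the vector of ratios $\bD=\bn/N$. Let $S$ be the set of \textit{ordered} pairs $(i,j)$ with $n_{ij}>0$, so that $|S|\leq2R$. For $(i,j)\in S$, let $w_{ij}$ count the wins of $i$ over $j$, and let $e_{ij}=n_{ij}p_{ij}$ be its expectation. We discard the null event on which $w_{ij}>0=p_{ij}$ for some pair.

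Let $\boldsymbol{\hat{\mu}}$ be an MLE, and put $\hat{p}_{ij}=F(\hat{\mu}_i-\hat{\mu}_j)$. To secure its existence, \cite{huo} assumes the condition of \citet{ford} that a chain of wins leads from each team to every other team. All that we use about the MLE is that it fits at least as well as the truth:
\begin{equation}
\label{equa:mle}
    \sum_{(i,j):\,w_{ij}>0}w_{ij}\log\hat{p}_{ij}\ \geq\sum_{(i,j):\,w_{ij}>0}w_{ij}\log p_{ij}.
\end{equation}
In particular, $\hat{p}_{ij}>0$ whenever $w_{ij}>0$.

\section{ROC analysis}
\label{sec:ROC}
This section writes the six curves of \cite{huo} in a common form and then states their asymptotic behavior.

\subsection{ROC curves for binary response models}
Grouped binary data form a finite table with rows $(x_r,a_r,b_r)$, where $x_r\in[0,1]$ is a score and $a_r,b_r\geq0$ are the counts of successes and failures in the group. Scores may repeat, and counts need not be integers. The ROC curve $f$ of the table assigns to each threshold $\theta\in[0,1]$ the false and true positive rates
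\begin{equation}
\label{equa:rates}
    \boldsymbol{R^{f}}(\theta)=\bigg(\frac{\sum_{r:\,x_r>\theta}b_r}{\sum_r b_r},\ \frac{\sum_{r:\,x_r>\theta}a_r}{\sum_r a_r}\bigg)\in[0,1]^2,
\end{equation}
with $0/0$ read as $0$. These points are the knots of the usual piecewise linear plot.

\subsection{WL-ROC curves for paired comparison models}
The WL rule enters every game twice, as a success for its winner and as a failure for its loser. The table therefore has one row for each $(i,j)\in S$, namely
\begin{align*}
    &(\hat{p}_{ij},\,w_{ij},\,w_{ji}) &&\text{for the estimated curve }\widehat{f}^{w\ell}_{\bn},\\
    &(p_{ij},\,w_{ij},\,w_{ji}) &&\text{for the true curve }f^{w\ell}_{\bn},\\
    &(p_{ij},\,e_{ij},\,e_{ji}) &&\text{for the limiting curve }\widetilde{f}^{w\ell}_{\bD}.
\end{align*}
Dividing all counts by $N$ leaves (\ref{equa:rates}) unchanged, so the limiting curve depends on the schedule only through $\bD$.

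\subsection{SW-ROC curves for paired comparison models}
The SW rule enters every game once, from the side of the stronger team. Of the two rows $(i,j)$ and $(j,i)$ in a WL table, it keeps the one whose first team is stronger. If the strengths are equal, it replaces them by the single \textit{tie row}
\begin{equation*}
    \big(1/2,\ n_{ij}/2,\ n_{ij}/2\big).
\end{equation*}
Strength is judged by $\boldsymbol{\hat{\mu}}$ in the estimated table and by $\boldsymbol{\mu}$ in the other two. The resulting curves are $\widehat{f}^{sw}_{\bn}$, $f^{sw}_{\bn}$, and $\widetilde{f}^{sw}_{\bD}$. Sorting the rows of our six tables by score recovers the knot formulas in Sections~3.3--3.5 of \cite{huo}.

\subsection{Asymptotic properties of WL-ROC curves and SW-ROC curves}
Following \cite{huo}, we compare curves in the ROC metric of \citet{alsing},
\begin{equation*}
    d_{\rho,z}(f,g)=\bigg(\int_0^1\rho\big(\boldsymbol{R^{f}}(\theta),\boldsymbol{R^{g}}(\theta)\big)^z\,d\theta\bigg)^{1/z},
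\end{equation*}
for an exponent $z\in[1,\infty)$ and a metric $\rho$ on $\R^2$. We take $\rho(u,v)$ to be continuous in $u,v\in[0,1]^2$, as it is for every metric that induces the usual topology. This property is used tacitly in \cite{huo}, and Section~\ref{sec:comparison} shows that the theorem is false without it.

\begin{theorem}[Huo and Glickman \cite{huo}]
\label{theorem:convergence}
Fix $F$, $\boldsymbol{\mu}$, $\rho$, and $z$. For every $\epsilon>0$, there is a number $N^*$ such that every schedule $\bn$ whose nonzero entries all exceed $N^*$ satisfies
\begin{equation}
\label{equa:true}
    P\Big(d_{\rho,z}\big(\widehat{f}^{w\ell}_{\bn},f^{w\ell}_{\bn}\big)\geq\epsilon\Big)<\epsilon,\quad
    P\Big(d_{\rho,z}\big(\widehat{f}^{sw}_{\bn},f^{sw}_{\bn}\big)\geq\epsilon\Big)<\epsilon,
\end{equation}
and, with $\bD$ the design of $\bn$,
\begin{equation}
\label{equa:limit}
    P\Big(d_{\rho,z}\big(\widehat{f}^{w\ell}_{\bn},\widetilde{f}^{w\ell}_{\bD}\big)\geq\epsilon\Big)<\epsilon,\quad
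    P\Big(d_{\rho,z}\big(\widehat{f}^{sw}_{\bn},\widetilde{f}^{sw}_{\bD}\big)\geq\epsilon\Big)<\epsilon.
\end{equation}
\end{theorem}

Thus the effect of estimating the strengths vanishes once every scheduled pair has met often enough, and under a fixed design each estimated curve has a deterministic limit in probability. Appendix~\ref{app:convergence} gives the complete proof.

\section{Comparison of assumptions}
\label{sec:comparison}

\subsection{Tied strengths and unbalanced schedules}
The argument in \cite{huo} takes $\epsilon$ smaller than half the least gap between the $2R$ ordered probabilities $p_{ij}$, and so requires them to be distinct. This excludes two teams of equal strength, and also three teams with equally spaced strengths. Our proof covers every $\boldsymbol{\mu}$.

Statement (\ref{equa:true}) lets the $n_{ij}$ grow at unrelated rates, so it calls for consistency of the fitted probabilities uniformly over designs. The first step of our proof supplies this. As a result, one value of $N^*$ also serves all designs in (\ref{equa:limit}).

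\subsection{The metric on the plane}
The wording of \cite{huo} admits any metric $\rho$, but the proof there passes from convergence of coordinates to convergence in $\rho$. By the triangle inequality, the validity of this passage on the unit square is equivalent to our continuity condition.

For (\ref{equa:true}) alone, less is needed. If $\rho$ is merely bounded on the unit square, the WL statement still holds, and so does the SW statement provided that $p_{ij}\neq1/2$ on $S$. This proviso is automatic when the $p_{ij}$ are distinct. On the other hand, (\ref{equa:limit}) can fail for a bounded discontinuous metric, and (\ref{equa:true}) can fail for a metric that is unbounded on the square. These claims are verified in Appendix~\ref{app:metric}, which plays no part in the proof of the theorem.

\section{Conclusions}
\label{sec:conclusions}
All four convergence statements for WL-ROC and SW-ROC curves hold on one event defined by Pearson's statistic, and they follow from the single bound (\ref{equa:final}). When $\rho$ comes from a norm, the parameter $\delta$ in that bound can be taken proportional to $\epsilon^z$, which gives $N^*=O(\epsilon^{-2z-1})$ as $\epsilon\to0$. We have not tried to optimize this rate.

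The proof needs neither smoothness of $F$ nor uniqueness of the MLE, and it applies to any estimate satisfying (\ref{equa:mle}). It does rely on every scheduled pair meeting many times. A growing league in which each pair meets only a few times would require a different argument.

\appendix

\section{Proof of Theorem~\ref{theorem:convergence}}
\label{app:convergence}
Let $p_0$ be the smallest positive $p_{ij}$ over all $i\neq j$, and let $n_0$ be the smallest positive $n_{ij}$. Take $\delta\in(0,1/2]$ smaller than every nonzero $|p_{ij}-1/2|$.

\subsection*{\underline{Convergence of the counts and scores}}
Put $\hat{e}_{ij}=n_{ij}\hat{p}_{ij}$. In sums over $S$ we drop the subscripts; thus $\sum w=\sum e=\sum\hat{e}=N$. Pearson's statistic
\begin{equation*}
    X=\sum_{e>0}\frac{(w-e)^2}{e}
\end{equation*}
has mean at most $R$, since the term for $(i,j)$ has mean $p_{ji}$ and $p_{ij}+p_{ji}=1$. By Markov's inequality, the event $G=\{X\leq p_0n_0\delta^2/9\}$ satisfies
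\begin{equation}
\label{equa:markov}
    P(G^c)\leq\frac{9R}{p_0n_0\delta^2}.
\end{equation}
The same statistic controls the fitted counts:
\begin{align*}
    \sum\big(\sqrt{w}-\sqrt{\hat{e}}\big)^2
    &=2\sum_{w>0}w\Big(1-\sqrt{\hat{e}/w}\Big)
    \leq\sum_{w>0}w\log\frac{w}{\hat{e}}\\
    &\leq\sum_{w>0}w\log\frac{w}{e}
    \leq\sum_{w>0}w\Big(\frac{w}{e}-1\Big)=X.
\end{align*}
Here the equalities use the common total $N$, the middle inequality is (\ref{equa:mle}), and the other two are $\log t\leq t-1$.

Every positive $e_{ij}$ is at least $p_0n_0$, and $\sqrt{w_{ij}}+\sqrt{\hat{e}_{ij}}\leq2\sqrt{n_{ij}}$. On $G$ we therefore have
\begin{equation*}
    |w_{ij}-e_{ij}|\leq\sqrt{e_{ij}X}\leq\tfrac13\delta e_{ij},\qquad
    |w_{ij}-\hat{e}_{ij}|\leq2\sqrt{n_{ij}X}\leq\tfrac23\delta n_{ij}.
\end{equation*}
Adding these gives $|\hat{e}_{ij}-e_{ij}|\leq\delta n_{ij}$. Hence, on $G$, for all $(i,j)\in S$,
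\begin{equation}
\label{equa:close}
    |w_{ij}-e_{ij}|\leq\delta e_{ij},\qquad|\hat{p}_{ij}-p_{ij}|\leq\delta.
\end{equation}

\subsection*{\underline{Convergence of the rates}}
Assume that $G$ occurs. By (\ref{equa:close}), each row of the estimated or true WL table is \textit{close} to its limiting row, meaning that the score has absolute error at most $\delta$ and both counts have relative error at most $\delta$.

The SW tables inherit this property. If $p_{ij}\neq1/2$, then $\hat{p}_{ij}$ lies strictly on the same side of $1/2=F(0)$. As $F$ is nondecreasing, $\boldsymbol{\hat{\mu}}$ and $\boldsymbol{\mu}$ select the same row. If $p_{ij}=1/2$, then both limiting WL rows for the pair equal the tie row, so the row is close to its limit whichever choice is made.

Let $B$ be the set of thresholds within $\delta$ of some $p_{ij}$ with $(i,j)\in S$. Its measure is at most $4R\delta$. For $\theta\notin B$, a score exceeds $\theta$ exactly when its limiting score does. Each numerator and denominator in (\ref{equa:rates}) is then between $1-\delta$ and $1+\delta$ times its limiting value. Since the limiting rates lie in $[0,1]$, every estimated or true rate at $\theta$ differs from its limiting rate by at most
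\begin{equation*}
    \frac{1+\delta}{1-\delta}-1\leq4\delta.
\end{equation*}
(If a limiting denominator vanishes, both rates are $0$.)

\subsection*{\underline{Final Step}}
Let $\omega(t)=\sup\{\rho(u,v):u,v\in[0,1]^2,\ \|u-v\|_\infty\leq t\}$. By continuity and compactness, $\omega(1)<\infty$ and $\omega(t)\to0$ as $t\to0$. Let $(f,g)$ be any of the four pairs of curves in the theorem. On $G$, their rates differ by at most $8\delta$ outside $B$, so
\begin{equation}
\label{equa:final}
    d_{\rho,z}(f,g)^z\leq\omega(8\delta)^z+4R\delta\,\omega(1)^z.
\end{equation}
Choose $\delta$ so small that the right-hand side is less than $\epsilon^z$, and set $N^*=9R/(p_0\delta^2\epsilon)$. If $n_0>N^*$, then $P(G^c)<\epsilon$ by (\ref{equa:markov}). This proves (\ref{equa:true}) and (\ref{equa:limit}). \qed

\medskip
\noindent\textit{Remark.} On $G$, we have $w_{ij}>0$ whenever $e_{ij}>0$. If Ford's condition can hold at all under the schedule, it therefore holds on $G$. The bounds are thus valid whether one conditions on it or counts its failure as an error.

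\section{Proofs in Section~\ref{sec:comparison}}
\label{app:metric}

\subsection{Proof of (\ref{equa:true}) for bounded metrics}
The estimated and true WL tables have the same counts, row by row. On $G$, so do the SW tables if $p_{ij}\neq1/2$ on $S$. The estimated and true rates then coincide outside $B$, so (\ref{equa:final}) holds without the term $\omega(8\delta)^z$. The rest of the proof uses only $\omega(1)<\infty$.

\subsection{Counterexamples for arbitrary metrics}
Take the Bradley-Terry model with two teams and $n$ games. Write $p=p_{12}$ and $y=w_{12}/n$, so that $\hat{p}_{12}=y$ whenever $0<y<1$.

First, let $\rho$ be the discrete metric and let $p>1/2$ be irrational. For $1-p<\theta<p$, the limiting WL curve is at $(1-p,p)$, whereas the estimated curve has rational coordinates. Their distance is at least $(2p-1)^{1/z}$ for every $n$, so (\ref{equa:limit}) fails.

Second, let $h(t)$ be the denominator of $t$ in lowest terms if $t$ is rational, and $0$ otherwise. Consider the metric $\rho(u,v)=\|u-v\|_\infty+|h(u_2)-h(v_2)|$. Let $p=2/3$, and let $n$ run through the primes greater than $3$. With probability tending to one, $1/2<y<1$, and then $h(y)=n$ and $|y-p|\geq1/(3n)$. For $\theta$ strictly between $y$ and $p$, one of the estimated and true WL curves is at $(0,0)$ and the other is at $(1-y,y)$. Their distance satisfies $d_{\rho,z}\geq d_{\rho,1}\geq(n-1)/(3n)>1/4$, so (\ref{equa:true}) fails.

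\end{document}
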